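# Optimal goodness-of-fit tests in structural equation modeling for diffusion processes with time-varying loadings and volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the fit of a structural equation model (SEM) with latent diffusion processes from $n$ high-frequency observations. All loadings, path coefficients and volatilities may vary in time with smoothness $\alpha$, and no identifiability or rank condition is imposed. For every LISREL model with positive degrees of freedom, the minimax separation rate is, up to logarithms, $n^{-2\alpha/(4\alpha+1)}$ for $\alpha\ge1/4$ and $n^{-\alpha}$ for $\alpha<1/4$. This is the rate for testing one fully specified covariance. Thus neither the unknown parameter path nor the singularities of the model cost a power of $n$. In growing dimension $p$, with bounded spectrum, uncorrelated errors, boundedly many factors and $\alpha\ge1/4$, the rate is $(p/n)^{2\alpha/(4\alpha+1)}$. The test is valid simultaneously over sparse path diagrams.

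## 1. Introduction

A $p$-dimensional process $\mathbb X_t=(\mathbb X_{1,t}^\top,\mathbb X_{2,t}^\top)^\top$ is observed at the times $i/n$, $i=0,\dots,n$. The true model is the Itô process
$$d\mathbb X_t=b_t\,dt+\sigma_t\,dW_t,\qquad c_t=\sigma_t\sigma_t^\top, \tag{1.1}$$
where $W$ is a standard Wiener process for a filtration $(\mathcal F_t)$, and $b$, $\sigma$ are progressively measurable. The model to be tested is the LISREL system
$$d\mathbb X_{1,t}=\Lambda_{1,t}\,d\xi_t+d\delta_t,\qquad d\mathbb X_{2,t}=\Lambda_{2,t}\,d\eta_t+d\varepsilon_t,\qquad d\eta_t=B_t\,d\eta_t+\Gamma_t\,d\xi_t+d\zeta_t .$$
The common factors $\xi$ and $\eta$ have dimensions $k_1$ and $k_2$. The latent processes $\xi,\delta,\varepsilon,\zeta$ are driven by independent Wiener processes and have square volatility matrices $S_{1,t},\dots,S_{4,t}$. Let $\theta_t\in\mathbb R^q$ collect the free entries of the eight matrices. With $\Psi=I-B$, the spot covariance of the model is $\Sigma(\theta_t)$, where
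$$\Sigma(\theta)=\sigma(\theta)\sigma(\theta)^\top,\qquad \sigma(\theta)=\begin{pmatrix}\Lambda_1S_1&S_2&0&0\\ \Lambda_2\Psi^{-1}\Gamma S_1&0&S_3&\Lambda_2\Psi^{-1}S_4\end{pmatrix}. \tag{1.2}$$
The null hypothesis says that $c_t=\Sigma(\theta_t)$ for some path $\theta$ of smoothness $\alpha$. If $\mathcal M$ is the set of covariances produced by the model, the misfit is
$$\mathcal D=\Big(\int_0^1\operatorname{dist}(c_t,\mathcal M)^2\,dt\Big)^{1/2}.$$
We ask how small a misfit can be detected.

Kusano and Uchida [10] introduced this model with constant $\theta$ and derived chi-squared tests of fit, both before and after sparse estimation. They require $\Sigma$ to be injective with a Jacobian of full rank, and they note the lack of a simple criterion for injectivity. They leave time-varying parameters and growing dimension open. Their later work on jump-diffusions [11] also keeps the loadings and volatilities constant.

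Time variation makes the rank condition particularly restrictive. A loading may change sign, or a factor may die out for a while, and the model is typically singular at such times. We therefore drop the condition. Put $d=\max(p,q)$ and
$$\rho_n=(d/n)^{2\alpha/\gamma},\qquad \gamma=\max(4\alpha+1,2). \tag{1.3}$$
We construct a test that detects $\mathcal D\ge\rho_n(\log n)^7$ in every LISREL model, and in fact in every twice continuously differentiable covariance structure. The exponent is optimal for every fixed LISREL model with positive degrees of freedom. For $\alpha\ge1/4$ it is also optimal for factor structures of growing dimension.

The rate $n^{-2\alpha/(4\alpha+1)}$ is Ingster's rate for a simple hypothesis [6]. Reiß, Todorov and Tauchen [13] obtained it for testing a constant beta from high-frequency data. Cai and Ma [3] obtained $(p/n)^{1/2}$ for testing a specified constant covariance. Optimal tests with unknown functions under the null exist for regular structures, such as varying-coefficient regression [5] and conditional independence [12]. Rank tests for the spot covariance [7, 14, 16] concern factor models without unique factors. Singular constraints on a constant parameter are treated in [4, 17]. To our knowledge, the rate (1.3) has not been obtained for general singular models, even in fixed dimension.

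There are reasons to expect a slower rate. A sum of likelihood ratio statistics over $N$ short blocks must be centred to within $\sqrt N$. Near a singularity, however, the null law of each term depends on the unknown parameter (compare Drton [4]). Factor models also impose inequalities. Juditsky and Nemirovski [8] showed that testing positivity of a Hölder signal is, up to logarithms, as hard as estimating it, which has rate $n^{-\alpha/(2\alpha+1)}$. Our result shows that these obstacles disappear when smoothness is a property of the loadings and volatilities themselves.

The test linearizes $\Sigma$ around a coarse approximation of $\theta$. A component of $\theta$ that oscillates quickly is small, so the Jacobian multiplying it need only be known roughly. We pair fine scales of $\theta$ with coarse scales of the Jacobian. Refining the Jacobian then changes the weight operator of the test by an operator of low rank, and the product of this rank with the entropy of the refinement is the same at every scale. The pairing of scales is borrowed from Bony's paraproduct [1] and from hyperbolic truncation in functional estimation [9, 15]. For chaining of quadratic forms in general, see [18].

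The results concern rates. The logarithmic factor is not optimized, the critical value is conservative, and $\alpha$ is taken as known.

Section 2 contains the notation and assumptions. Section 3 defines the test and gives the upper and lower bounds. Section 4 treats sparse SEM (SSEM), Section 5 gives examples, and Section 6 contains the proofs.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For functions on $[0,1]$, the $L^2$, $L^4$ and supremum norms are $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$. The space of square-integrable functions with values in the symmetric $p\times p$ matrices is $\mathbb H$.

Fix $\alpha>0$ and $L\ge2$. Set $r=\lceil\alpha\rceil$ and $\ell=\log n$. The dimensions may depend on $n$, and $d$ in (1.3) may be any integer with $\max(p,q)\le d\le n/4$. Unless stated otherwise, constants $C$, the symbols $o(1)$ and $O_p$, and the phrase "for large $n$" depend only on $\alpha$ and $L$.

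A dyadic interval of level $j$ has length $2^{-j}$. Let $P_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $r$ on each such interval. It acts entrywise and satisfies $\|P_jz\|_\infty\le C\|z\|_\infty$. Put
$$[z]_\alpha=\sum_{i=1}^{r-1}\|z^{(i)}\|_\infty+\sup_{s\ne t}\frac{|z^{(r-1)}_t-z^{(r-1)}_s|}{|t-s|^{\alpha-r+1}} .$$
A measurable process $z$ is called *regular* if
$$\mathbb E|z_t-z_s|^{1/\alpha}\le L^{1/\alpha}|t-s|\ \text{ for all }s,t\quad(\alpha\le\tfrac12),\qquad\quad \mathbb E[z]_\alpha^2\le L^2\quad(\alpha>\tfrac12).$$
In both cases,
$$\mathbb E|z_t-z_s|^2\le L^2|t-s|^{\min(2\alpha,1)}. \tag{2.1}$$

Let $I_m=((2m-2)/n,\,2m/n]$ and $\mathcal G_m=\mathcal F_0\vee\sigma(W_{2i/n}:i\le m)$. For $t\in I_m$, set $\tilde\sigma_t=\mathbb E[\sigma_t\mid\mathcal G_{m-1}]$. Our assumptions are the following.

**[A1]** $\mathbb E|b_t|^2\le L^2$ and $\|\sigma_t\|_{\rm op}\le L$ for all $t$.

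**[A2]** The process $\sigma$ is regular.

**[A3]** $\mathbb E|\sigma_t-\tilde\sigma_t|^2\le L^2/n$ for all $t$.

**[B]** The set $\Theta\subset\mathbb R^q$ is compact with diameter at most $L\sqrt q$. On $\Theta^+=\{z:\operatorname{dist}(z,\Theta)\le1/L\}$, the map $\Sigma$ and its derivative $\Delta$ satisfy
$$\|\Delta(z)\|_{\rm op}\le L,\qquad |\Sigma(z')-\Sigma(z)|\le L|z'-z|,\qquad\|\Delta(z')-\Delta(z)\|_{\rm op}\le L|z'-z|,$$
$$|\Sigma(z')-\Sigma(z)-\Delta(z)(z'-z)|\le L|z'-z|^2 .$$

We take $\mathcal M=\Sigma(\Theta^+)$. Let $\mathcal P_n$ be the class of processes (1.1) satisfying [A1]–[A3]. The null hypothesis $H_0\subset\mathcal P_n$ consists of those with $c_t=\Sigma(\theta_t)$ for some regular $\Theta$-valued process $\theta$.

**Remark 1.** A fixed LISREL model satisfies [B] for large $L$ on any compact set on which $\Psi$ is invertible. Zero loadings and singular volatilities are allowed.

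In growing dimension, suppose that the matrices in (1.2), including $\Psi^{-1}$, have operator norms at most $L_0$ on $\Theta$. Then [B] holds with $L$ depending only on $L_0$. This follows by expanding the products and using the resolvent identity and $|MN|\le\|M\|_{\rm op}|N|$. The spectrum of $c_t$ is then bounded, so pervasive factors are excluded. Note also that the drift and the time variation are measured in Euclidean norm.

**Remark 2.** Any randomness independent of $W$ can be added to $\mathcal F_0$. Hence [A3] is automatic when $\sigma$ is independent of $W$. It also allows the usual forms of leverage; see Section 5.

## 3. SEM with time-varying parameters

We begin with two local covariance estimators. Let $\nu=\lfloor n/(4d)\rfloor$ and
$$U_m=\sqrt{n/2}\,\big(\mathbb X_{2m/n}-2\mathbb X_{(2m-1)/n}+\mathbb X_{(2m-2)/n}\big),\qquad m=1,\dots,2d\nu .$$
Arrange these vectors, in order, as the columns of $p\times d$ matrices $Z_1,\dots,Z_{2\nu}$. For $a=1,2$, define $Y^a\in\mathbb H$ by
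$$Y^a_t=d^{-1}Z_{2i-2+a}Z_{2i-2+a}^\top,\qquad (i-1)/\nu\le t<i/\nu .$$

Let $K$ be the largest integer with $2^{\gamma K}\le n/d$, and set
$$J=2K,\qquad \epsilon_k=\ell^{3/2}2^{-k\alpha},\qquad\lambda_k=\ell^22^{-k\alpha},\qquad\kappa=\lambda_K^2 .$$
Then $\lambda_j\lambda_{J-j}=\kappa$ and $\ell^4\rho_n\le\kappa\le C\ell^4\rho_n$. Moreover,
$$(d2^j/n)^{1/2}\le2^{-2(J-j)\alpha}\qquad(K\le j\le J). \tag{3.1}$$
Indeed, (3.1) holds at $j=K$ and $j=J$ by the choice of $K$, and the logarithms of both sides are affine in $j$.

A *chain* is a sequence $\omega=(\vartheta^0,\dots,\vartheta^K)$ of measurable $\Theta$-valued paths with $\|\vartheta^k-\vartheta^K\|_\infty\le\lambda_k$ for all $k$.

**Lemma 1.** *Under [B], for large $n$ there is a deterministic finite set $\Omega$ of chains with the following properties.*

*(i) For each $k$, the number of distinct initial segments $(\vartheta^0,\dots,\vartheta^k)$ is at most $\exp(d2^k\ell^2/2)$.*

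*(ii) Let $\theta$ be regular and $\Theta$-valued. With probability $1-o(1)$, there are $\omega\in\Omega$ and a $\Theta$-valued path $\theta^*$ such that, with $u=\theta^*-\vartheta^K$,*
$$\|\theta-\theta^*\|\le\epsilon_J,\qquad\|u\|_\infty\le3\epsilon_K,\qquad\|u-P_ju\|\le3\epsilon_j\quad(K\le j\le J). \tag{3.2}$$

Let $\mathbb V=P_JL^2([0,1];\mathbb R^q)$. Put $Q_K=P_K$ and $Q_j=P_j-P_{j-1}$ for $K<j\le J$, and write $v_j=Q_jv$. For a chain $\omega$, define $A_\omega:\mathbb V\to\mathbb H$ and $H_\omega:\mathbb H\to\mathbb H$ by
$$(A_\omega v)_t=\sum_{j=K}^J\lambda_{J-j}^{-1}\,\Delta(\vartheta^{J-j}_t)\,v_{j,t},\qquad H_\omega=(I+A_\omega A_\omega^*)^{-1}. \tag{3.3}$$
Set
$$G^a_\omega=P_JY^a-\Sigma(\vartheta^K),\qquad \mathbb B=\{v\in\mathbb V:\|v_j\|_\infty\le\lambda_{J-j}^2\text{ for all }j\}.$$
The contrast function is
$$\mathbb F_n(\omega)=\langle H_\omega G^1_\omega,G^2_\omega\rangle+\Pi_\omega,$$
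where
$$\Pi_\omega=\inf\big\{\|v\|^2+\|e\|^2:\ v\in\mathbb B,\ e\in\mathbb H,\ A_\omega^*H_\omega(G^1_\omega-A_\omega v-e)\in\mathbb B\big\}.$$
The first term estimates the ridge residual of the linearized model. The second penalizes fits that need spikes too tall for the linearization to hold. It is finite, since $v=0$, $e=G^1_\omega$ is admissible.

The test statistic and the test are
$$\mathbb T_n=\min_{\omega\in\Omega}\mathbb F_n(\omega),\qquad \varphi_n=1\{\mathbb T_n>\ell^{5/2}\kappa^2\}.$$

**Theorem 1.** *Under [B], as $n\to\infty$,*
$$\sup_{H_0}\mathbb P(\varphi_n=1)\longrightarrow0,\qquad \sup_{\mathcal P_n}\mathbb P\big(\varphi_n=0,\ \mathcal D\ge\rho_n(\log n)^7\big)\longrightarrow0 .$$
*The convergence is uniform over all dimensions and all models satisfying [B].*

**Theorem 2.** *Let $\Sigma$ be given by (1.2), and let $d=\max(p,q)$. Suppose that $\Sigma(\theta_0)$ has its eigenvalues in $[L^{-2},L^2/2]$ for some $\theta_0\in\Theta$. Assume one of the following.*

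*(i) The model is fixed and $q<p(p+1)/2$.*

*(ii) $p\to\infty$, $k_1+k_2$ is bounded, $S_2$ and $S_3$ are diagonal, and $\alpha\ge1/4$.*

*Then for every $\epsilon>0$ there is $\beta>0$ such that, for all sufficiently large $n$, every test $\varphi$ satisfies*
$$\sup_{H_0}\mathbb P(\varphi=1)+\sup_{\mathcal P_n}\mathbb P(\varphi=0,\ \mathcal D\ge\beta\rho_n)\ge1-\epsilon .$$

**Remark 3.** The proof of Theorem 2 uses only the null law with $\theta_t\equiv\theta_0$. Hence $H_0$ is, up to logarithms, as easy to test as this single law. Theorem 1 uses nothing about $\Sigma$ beyond [B].

**Remark 4.** The contrast is a sum over the dyadic intervals of level $K$, and each summand requires a matrix inversion and a finite-dimensional convex program. For the set $\Omega$ constructed below for $\alpha>1/2$, a summand depends only on the choices made on that interval and its ancestors. There are $n^{O(q)}$ such choices. For fixed $q$, dynamic programming on the dyadic tree therefore reduces $\mathbb T_n$ to polynomially many convex programs.

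## 4. SSEM with time-varying parameters

A *path diagram* $S$ specifies which entries of the matrices in (1.2) are free. The other entries are fixed, usually at zero. Let $\mathcal S$ be a family of diagrams with at most $\bar q$ free entries, each satisfying [B]. Take $d=\max(p,\bar q)$ and assume $\#\mathcal S\le n^{Ld}$. For large $L$, this allows all choices of at most $\bar q$ entries among $O(p^2)$ candidates, including cross-loadings and error correlations.

Write $\mathbb T_n(S)$, $\mathcal D_S$ and $H_0(S)$ for the statistic, misfit and null hypothesis of $S$. Define
$$\hat{\mathcal S}_n=\{S\in\mathcal S:\mathbb T_n(S)\le\ell^{5/2}\kappa^2\}.$$
When this set is non-empty, let $\hat S_n$ be a member with the fewest free entries.

**Theorem 3.** *Uniformly over $\mathcal P_n$, with probability tending to one,*
$$\mathcal D_S<\rho_n(\log n)^7\quad\text{for all }S\in\hat{\mathcal S}_n .$$
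*Uniformly over $S_0\in\mathcal S$ and $H_0(S_0)$, we have $\mathbb P(S_0\in\hat{\mathcal S}_n)\to1$.*

Rejecting when $\hat{\mathcal S}_n$ is empty therefore gives a test of fit for SSEM. Its size tends to zero, and it detects $\min_S\mathcal D_S\ge\rho_n(\log n)^7$. No lower bound on the non-zero coefficients is needed.

Under $H_0(S_0)$, with probability tending to one, $\hat S_n$ has no more free entries than $S_0$. It equals $S_0$ if, in addition, every other diagram of that size or smaller has misfit at least $\rho_n(\log n)^7$.

## 5. Examples

### 5.1. Parameter processes

Let the dimensions be fixed, let the drift have bounded second moments, and let $\sigma_t=\sigma(\theta_t)$. Write $\theta_t=F(V_t)$, where $F$ is Lipschitz with values in $\Theta$.

Suppose first that $V$ has a deterministic starting point and solves a stochastic differential equation with Lipschitz coefficients, driven by $W$ and by an independent square-integrable Lévy process. Then $\theta$ and $\sigma$ are regular with $\alpha=1/2$. After the Lévy process is added to $\mathcal F_0$, [A3] follows from the mean-square error $O(1/n)$ of the Euler scheme. The parameters may thus have leverage and jumps of infinite activity. Up to logarithms, the test detects a misfit of order $n^{-1/3}$, whereas the usual rate for estimating $c_t$ is $n^{-1/4}$.

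If instead $V$ is a fractional Brownian motion with index $H<1/2$, independent of $W$, then the assumptions hold with $\alpha=H$.

### 5.2. Covariance structures

The example in Section 5 of [10] has $p=6$ and $q=15$. Its identifiability is proved there when three loadings, both path coefficients and the factor covariance are non-zero. Theorems 1 and 2(i) allow all six to cross zero or to stay there.

An exploratory factor model $\Lambda_t\Lambda_t^\top+D_t$, with $D_t$ diagonal, needs no rotation constraint and may contain superfluous factors. With boundedly many factors we have $q=O(p)$. For $\alpha=1/2$, the minimax rate is then $(p/n)^{1/3}$ up to logarithms.

## 6. Proofs

Throughout this section, $n$ is large.

**Proof of Lemma 1.** *Case $\alpha>1/2$.* Let $\mathcal C$ be the set of $\Theta$-valued paths with $[\theta]_\alpha\le\ell^{3/2}$. A regular $\theta$ lies in $\mathcal C$ with probability at least $1-L^2\ell^{-3}$, and we take $\theta^*=\theta$.

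For a dyadic interval $I$ of level $k\le K$, let $\mathcal N_I$ be a maximal $3\epsilon_k$-separated subset of $\mathcal C|_I$ in the supremum norm. Each element of $\mathcal C|_I$ is within $\epsilon_k$ of a Taylor polynomial, and these polynomials lie in a space of dimension $qr$. By comparing volumes, a ball of radius $R\epsilon_k$ contains at most $(4R+5)^{qr}$ elements of $\mathcal N_I$.

Let $\Omega$ consist of all sequences such that $\vartheta^k|_I\in\mathcal N_I$ for each $I$ of level $k$, and $\|\vartheta^k-\vartheta^{k-1}\|_\infty\le6\epsilon_{k-1}$. These are chains, since $6\sum_{i\ge k}\epsilon_i\le\lambda_k$. There are at most $n^{Cq}$ choices for $\vartheta^0$ and at most $C^q$ choices on each later interval. This gives (i).

For $\theta\in\mathcal C$, choose each $\vartheta^k|_I$ within $3\epsilon_k$ of $\theta$. The resulting sequence lies in $\Omega$. On each interval of level $K$ we have $[u]_\alpha\le2\ell^{3/2}$, so Taylor's formula gives (3.2).

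*Case $\alpha\le1/2$.* Fix an $n^{-1}$-net of $\Theta$ with at most $n^{Cq}$ points. Let $\Omega$ consist of all chains in which $\vartheta^k$ is a step function with values in the net and at most $2^k$ jumps, located in $2^{-J}\mathbb Z$. There are at most $n^{Cq2^k}$ initial segments, which gives (i).

Put $\theta^*_t=\theta_{2^{-J}\lfloor2^Jt\rfloor}$. By (2.1), $\|\theta-\theta^*\|\le\epsilon_J$ with probability $1-o(1)$. Let
$$V(z)=\sup\Big(\sum_i|z_{t_i}-z_{t_{i-1}}|^{1/\alpha}\Big)^\alpha,$$
the supremum being over increasing sequences. An interval with endpoints in $2^{-J}\mathbb Z$ is a disjoint union of dyadic intervals, with at most two from each level. Minkowski's inequality gives
$$V(\theta^*)\le2\sum_{j=0}^J\Big(\sum_{i=1}^{2^j}|\theta_{i2^{-j}}-\theta_{(i-1)2^{-j}}|^{1/\alpha}\Big)^\alpha .$$
Hence $\mathbb EV(\theta^*)\le2L(J+1)$, and $V(\theta^*)\le\ell^{3/2}$ with probability $1-o(1)$.

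On this event, let $\bar\vartheta^k$ start at $\theta^*_0$ and be reset to $\theta^*_t$ whenever the two differ by more than $\epsilon_k$. There are at most $(\ell^{3/2}/\epsilon_k)^{1/\alpha}=2^k$ resets. Rounding the values to the net gives a chain in $\Omega$.

The function $\bar u=\theta^*-\bar\vartheta^K$ satisfies $\|\bar u\|_\infty\le\epsilon_K$ and $V(\bar u)\le2\ell^{3/2}$. Since $1/\alpha\ge2$,
$$\|\bar u-P_j\bar u\|\le\Big(2^{-j}\sum_{I\text{ of level }j}\ \sup_{s,t\in I}|\bar u_t-\bar u_s|^{1/\alpha}\Big)^\alpha\le2\epsilon_j .$$
Rounding adds at most $n^{-1}\le\epsilon_J$, and (3.2) follows. ∎

**Lemma 2.** *Let $\mathcal G=\mathcal G_{2d\nu}$. Under [A1]–[A3] we can write $Y^a=\mu^a+N^a+R^a$, where:*

*(i) $\mu^a$ is $\mathcal G$-measurable.*

*(ii) Given $\mathcal G$, the variables $N^1,N^2\in\mathbb H$ are independent and centred. Each is an $s$-Lipschitz function of a standard Gaussian vector, with $s^2=C\ell/n$.*

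*(iii) With probability $1-o(1)$,*
$$\|P_J\mu^a-c\|\le\ell\rho_n,\qquad\|R^a\|\le\ell n^{-1/2},\qquad\|P_JN^a\|\le\ell d2^Kn^{-1/2}.$$

*Proof.* Let $\chi$ equal $-1$ on the first half of each $I_m$ and $1$ on the second half. Define
$$\tilde U_m=\sqrt{n/2}\int_{I_m}\chi\tilde\sigma\,dW,\qquad M_m=\frac n2\int_{I_m}\chi\tilde\sigma\,dt,\qquad w_m=\sqrt{n/2}\int_{I_m}dW,$$
and form $\tilde Z_i$ from the $\tilde U_m$. By [A1] and [A3], $\mathbb E|U_m-\tilde U_m|^2\le C/n$. Thus
$$\sum_i|Z_i-\tilde Z_i|^2=O_p(1). \tag{6.1}$$

The Brownian bridges of $W$ on the intervals $I_m$ are independent of each other and of $\mathcal G$. Given $\mathcal G$, the $\tilde U_m$ are therefore independent Gaussian vectors, with means $M_mw_m$ and covariances
$$\frac n2\int_{I_m}\tilde\sigma\tilde\sigma^\top dt-M_mM_m^\top\le L^2I .$$

Given $\mathcal F_{(2m-2)/n}$, the vector $\tilde U_m$ is centred Gaussian with covariance at most $L^2I$. Hence $x^\top\tilde Z_iy$ is sub-Gaussian with variance proxy $L^2$ for all unit vectors $x,y$. A net argument gives
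$$\mathbb P\big(\|\tilde Z_i\|_{\rm op}>C(\sqrt d+z)\big)\le e^{-z^2}\qquad(z\ge0).$$
Let $\pi$ be the Frobenius projection onto the convex set $\{\|Z\|_{\rm op}\le C_1\sqrt{d\ell}\}$, and put $F(Z)=d^{-1}\pi(Z)\pi(Z)^\top$. If $C_1$ is large, then $\pi(\tilde Z_i)=\tilde Z_i$ for all $i$ with probability $1-o(1)$, and
$$\mathbb E|F(\tilde Z_i)-d^{-1}\tilde Z_i\tilde Z_i^\top|^2\le C/n.$$

Let $\check Y^a$ be the step function with values $F(\tilde Z_{2i-2+a})$. Set
$$\mu^a=\mathbb E[\check Y^a\mid\mathcal G],\qquad N^a=\check Y^a-\mu^a,\qquad R^a=Y^a-\check Y^a .$$
The map $F$ is $C\sqrt{\ell/d}$-Lipschitz and the steps have length $1/\nu$. This proves (i) and (ii).

When no truncation occurs, (6.1) gives
$$\|R^a\|^2\le\frac1{\nu d^2}\sum_i\big(2\|\tilde Z_i\|_{\rm op}+|Z_i-\tilde Z_i|\big)^2|Z_i-\tilde Z_i|^2=O_p(\ell/n).$$
By (ii) and the Gaussian Poincaré inequality, $\mathbb E\|P_JN^a\|^2\le s^2p^2r2^J$. These are the last two bounds in (iii).

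For the first bound, sum over the indices $m$ in group $i$:
$$\mathbb E[d^{-1}\tilde Z_i\tilde Z_i^\top\mid\mathcal G]=\frac1d\sum_m\frac n2\int_{I_m}\tilde\sigma\tilde\sigma^\top dt+\frac1d\sum_mM_m(w_mw_m^\top-I)M_m^\top .$$
The last sum consists of martingale differences, and $|M_m|^2\le dL^2$. Its mean square is at most
$$Cd^{-2}\sum_m\mathbb E|M_m|^4\le C\max_m\mathbb E|M_m|^2\le Cn^{-\min(2\alpha,1)},$$
by (2.1). The times entering $Y^a_t$ lie within $C/\nu$ of $t$. By [A1], [A3] and (2.1), we conclude that
$$\mathbb E\|\mu^a-c\|^2\le C\nu^{-\min(2\alpha,1)}\le C\rho_n^2 .$$
Finally, $\|c-P_Jc\|=O_p(2^{-J\alpha})=O_p(\rho_n)$. For $\alpha\le1/2$ this follows from (2.1). For $\alpha>1/2$ it follows from $[c]_\alpha\le C([\sigma]_\alpha+[\sigma]_\alpha^2)$. ∎

We next record three inequalities that hold conditionally on $\mathcal G$, for every $x>0$. Gaussian concentration [2, Chapter 5] gives $\mathbb E\exp\langle h,N^a\rangle\le\exp(s^2\|h\|^2/2)$ for $h\in\mathbb H$. Hence
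$$\mathbb P\big(|\langle h,N^a\rangle|>s\|h\|\sqrt{2x}\big)\le2e^{-x}. \tag{6.2}$$
Gaussian isoperimetry [2, Chapter 10] shows that, for a closed set $\mathcal A$ with $\mathbb P(N^1\in\mathcal A)\ge1/2$,
$$\mathbb P\big(\operatorname{dist}(N^1,\mathcal A)>s\sqrt{2x}\big)\le e^{-x}. \tag{6.3}$$
For an operator $T$ of norm at most $1$ and rank at most $R$,
$$\mathbb P\big(|\langle TN^1,N^2\rangle|>2s^2(\sqrt{Rx}+x)\big)\le2e^{-x}. \tag{6.4}$$
To prove (6.4), let $g$ be an independent standard Gaussian vector on the range of $T$. For $|z|s^2\le1/2$,
$$\mathbb Ee^{z\langle TN^1,N^2\rangle}\le\mathbb Ee^{z^2s^2\|TN^1\|^2/2}=\mathbb Ee^{zs\langle g,TN^1\rangle}\le\mathbb Ee^{z^2s^4\|g\|^2/2}\le e^{Rz^2s^4}.$$
Chernoff's bound completes the proof.

We often omit the index $\omega$ from $A_\omega$ and $H_\omega$. Define the norm $|g|_\omega=\langle Hg,g\rangle^{1/2}$. The ridge regression identity is
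$$|g|_\omega^2=\min\{\|v\|^2+\|e\|^2:g=Av+e\}, \tag{6.5}$$
with the minimum attained at $v=A^*Hg$, $e=Hg$. In particular, $\|A^*Hg\|$ and $\|Hg\|$ are at most $|g|_\omega$, and $|g|_\omega\le\|g\|$.

**Lemma 3.** *Put $g_\omega=c-\Sigma(\vartheta^K)$. There is an event $E_n$ of probability $1-o(1)$, not depending on the model, with the following property. On $E_n$, outside a set of probability at most $Ce^{-d\ell^2/2}$, every $\omega\in\Omega$ satisfies*
$$\big|\langle HG^1_\omega,G^2_\omega\rangle-|g_\omega|_\omega^2\big|\le\tfrac12|g_\omega|_\omega^2+14\kappa^2, \tag{6.6}$$
*and there is $e_\omega\in\mathbb H$ with*
$$\|e_\omega\|\le2\kappa,\qquad A^*H(G^1_\omega-g_\omega-e_\omega)\in\mathbb B. \tag{6.7}$$

*Proof.* By (3.1), $d2^K/n\le\ell^{-8}\kappa^2$. Let $E_n$ be the event on which Lemma 2(iii) holds and
$$|\langle P_JN^1,P_JN^2\rangle|\le C\ell^3d2^K/n .$$
Inequality (6.4), with $R=p^2r2^J$ and $x=\ell^2$, shows that $\mathbb P(E_n)=1-o(1)$. We now argue conditionally on $\mathcal G$ and put $x_k=d2^k\ell^2$.

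*The quadratic term.* For $0\le k\le K$, define $A^{(k)}$ as in (3.3), with $\vartheta^{J-j}$ replaced by $\vartheta^{\min(J-j,k)}$. Put $A^{(-1)}=0$ and $H^{(k)}=(I+A^{(k)}A^{(k)*})^{-1}$. Thus $H^{(-1)}=I$ and $H^{(K)}=H$.

The difference $A^{(k)}-A^{(k-1)}$ involves only the components $v_j$ with $j\le J-k$, so its rank is at most $qr2^{J-k}$. The resolvent identity gives
$$H^{(k)}-H^{(k-1)}=H^{(k)}\big(A^{(k-1)}A^{(k-1)*}-A^{(k)}A^{(k)*}\big)H^{(k-1)} .$$
This operator therefore has rank at most $2qr2^{J-k}$. Its norm is at most $1$, since both $H^{(k)}$ and $H^{(k-1)}$ lie between $0$ and $I$. It depends only on $(\vartheta^0,\dots,\vartheta^k)$, so it takes at most $e^{x_k/2}$ values.

Apply (6.4) to $T=P_J(H^{(k)}-H^{(k-1)})P_J$ with $x=x_k$, take a union bound, and sum over $k$. Outside a set of probability $Ce^{-x_0/2}$, on $E_n$ and for all $\omega$,
$$|\langle HP_JN^1,P_JN^2\rangle|\le\frac{C\ell^3d2^K}n+Cs^2\sum_{k=0}^K\big(d2^K\ell+d2^k\ell^2\big)\le\kappa^2. \tag{6.8}$$

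*The linear terms.* The functions $g^a=P_J\mu^a-\Sigma(\vartheta^K)$ are $\mathcal G$-measurable. We have $s\sqrt{2x_K}\le\kappa$ and $\#\Omega\le e^{x_K/2}$. By (6.2), outside a set of probability $4e^{-x_K/2}$,
$$|\langle Hg^a,P_JN^{3-a}\rangle|\le\kappa|g^a|_\omega\quad\text{for all }\omega\text{ and }a. \tag{6.9}$$

*The set $\mathbb B$.* Fix $\omega$ and let $\mathcal A_\omega=\{y\in\mathbb H:A^*HP_Jy\in\mathbb B\}$. On scalar functions, the range of $Q_j$ has an orthonormal basis whose elements are bounded by $C2^{j/2}$, with at most $r$ of them non-zero at any point. Together these give an orthonormal basis of $\mathbb V$ with $qr2^J\le rn$ elements.

Since $\|A^*H\|_{\rm op}\le1$, (6.2) shows that, with probability at least $1/2$, all coefficients of $A^*HP_JN^1$ in this basis are at most $Cs\sqrt\ell$ in absolute value. In that case (3.1) gives
$$\|Q_jA^*HP_JN^1\|_\infty\le C\ell(d2^j/n)^{1/2}\le\lambda_{J-j}^2 .$$
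Thus $\mathbb P(N^1\in\mathcal A_\omega)\ge1/2$. By (6.3), outside a set of probability $e^{-x_K/2}$,
$$\operatorname{dist}(N^1,\mathcal A_\omega)\le\kappa\quad\text{for all }\omega. \tag{6.10}$$

*Conclusion.* Write $G^a_\omega=\bar g^a+P_JN^a$, where $\bar g^a=g^a+P_JR^a$. On $E_n$,
$$\|g^a-g_\omega\|\le\kappa,\qquad\|\bar g^a-g_\omega\|\le\kappa,\qquad\|R^a\|\,\|P_JN^{3-a}\|\le\kappa^2 .$$
Expand $\langle HG^1_\omega,G^2_\omega\rangle$ and use (6.8) and (6.9). The left side of (6.6) is then at most $4\kappa|g_\omega|_\omega+6\kappa^2$, which implies (6.6).

By (6.10), $N^1=y+e'$ with $y\in\mathcal A_\omega$ and $\|e'\|\le\kappa$. The function $e_\omega=\bar g^1-g_\omega+P_Je'$ satisfies $G^1_\omega-g_\omega-e_\omega=P_Jy$. This proves (6.7). ∎

**Proof of Theorem 1.** We work on the event on which (6.6) and (6.7) hold for all $\omega$. For $v\in\mathbb V$, put $u(v)=\sum_j\lambda_{J-j}^{-1}v_j$. By [B] and the definition of a chain,
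$$\|Av-\Delta(\vartheta^K)u(v)\|\le L\sum_{j=K}^J\|v_j\|. \tag{6.11}$$

*Size.* Under $H_0$, take $\omega$, $\theta^*$ and $u$ from Lemma 1(ii). By (3.2), $\|Q_ju\|\le\lambda_j$ and $\|Q_ju\|_\infty\le\lambda_K$. Define $v$ by $v_j=\lambda_{J-j}Q_ju$. Then $\|v_j\|\le\kappa$, $v\in\mathbb B$ and $u(v)=P_Ju$.

With $\Delta=\Delta(\vartheta^K)$, the function $e=g_\omega-Av$ equals
$$\big[\Sigma(\theta)-\Sigma(\theta^*)\big]+\big[\Sigma(\theta^*)-\Sigma(\vartheta^K)-\Delta u\big]+\Delta(u-P_Ju)+\big[\Delta P_Ju-Av\big].$$
By [B], (3.2) and (6.11), the four terms have norms at most $L\epsilon_J$, $9L\epsilon_K^2$, $3L\epsilon_J$ and $L(K+1)\kappa$. Hence $\|v\|^2+\|e\|^2\le C\ell^2\kappa^2$.

By (6.5), the same bound holds for $|g_\omega|_\omega^2$. By (6.7), the pair $(v,e+e_\omega)$ is admissible in $\Pi_\omega$, so $\Pi_\omega\le C\ell^2\kappa^2$. Now (6.6) gives
$$\mathbb T_n\le\mathbb F_n(\omega)\le C\ell^2\kappa^2,$$
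and the test accepts.

*Power.* Let the process be any member of $\mathcal P_n$, and let $\omega$ minimize $\mathbb F_n$. By (6.6),
$$\tau^2:=\mathbb T_n+15\kappa^2\ \ge\ \tfrac12|g_\omega|_\omega^2+\Pi_\omega+\kappa^2 .$$
Choose $(v,e)$ admissible in $\Pi_\omega$ with $\|v\|^2+\|e\|^2\le\tau^2$. Put
$$g'=g_\omega+e_\omega-Av-e,\qquad \bar v=v+A^*Hg' .$$
By (6.5), $|g'|_\omega\le5\tau$. Also
$$g'=(G^1_\omega-Av-e)-(G^1_\omega-g_\omega-e_\omega),$$
so admissibility and (6.7) give $A^*Hg'\in2\mathbb B$. Since $g_\omega-A\bar v=Hg'+e-e_\omega$, we obtain
$$\bar v\in3\mathbb B,\qquad\|\bar v\|\le6\tau,\qquad\|g_\omega-A\bar v\|\le8\tau .$$

Let $u=u(\bar v)$. By (6.11), $\|g_\omega-\Delta(\vartheta^K)u\|\le C\ell^{1/2}\tau$. Moreover,
$$\|\lambda_{J-j}^{-1}\bar v_j\|_4^2\le\lambda_{J-j}^{-2}\|\bar v_j\|_\infty\|\bar v_j\|\le3\|\bar v_j\| .$$
Therefore
$$\|u\|_4^2\le3(K+1)\sum_j\|\bar v_j\|\le C\ell^{3/2}\tau .$$

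We claim that, for almost every $t$,
$$\operatorname{dist}(c_t,\mathcal M)\le|g_{\omega,t}-\Delta(\vartheta^K_t)u_t|+L^2|u_t|^2 .$$
If $|u_t|\le1/L$, compare $c_t$ with $\Sigma(\vartheta^K_t+u_t)\in\mathcal M$ and use [B]. Otherwise, compare $c_t$ with $\Sigma(\vartheta^K_t)$ and use $|\Delta(\vartheta_t^K)u_t|\le L|u_t|\le L^2|u_t|^2$. This proves the claim.

Taking $L^2$ norms yields
$$\mathcal D^2\le C\ell^3(\mathbb T_n+15\kappa^2).$$
If the test accepts, the right side is at most $C\ell^{27/2}\rho_n^2<\ell^{14}\rho_n^2$. ∎

**Proof of Theorem 2.** We use Ingster's mixture method [6]. Put $x=\Sigma(\theta_0)$. Constants may now depend on the model in case (i), and on the bound for $k_1+k_2$ in case (ii). In both cases $d\le Cp$.

We first construct a random symmetric matrix $\Xi$ such that, for all symmetric $M$ and all real $y$ with $|y|\le1/C$,
$$|\Xi|=1,\qquad\|\Xi\|_{\rm op}\le Cp^{-1/2},\qquad\mathbb Ee^{\operatorname{tr}(M\Xi)}\le e^{C|M|^2/p^2},\qquad\operatorname{dist}(x+y\Xi,\mathcal M)\ge|y|/C. \tag{6.12}$$

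In case (i), the entries of $\Sigma$ are $p(p+1)/2$ rational functions of fewer variables. Hence a non-zero polynomial $f$ vanishes on $\mathcal M$. Choose a symmetric $V$ with $|V|=1$ at which the lowest-order homogeneous part of $f(x+\cdot)$ does not vanish. Then $f(x+yV')\ne0$ for all $V'$ near $V$ and all small $y\ne0$. So $\Xi=\pm V$, with a fair random sign, satisfies (6.12).

In case (ii), let $m=\lfloor p/2\rfloor$. Let $O$ be an $m\times m$ matrix of independent signs, conditioned on $\|O\|_{\rm op}\le C_0\sqrt m$. Here $C_0$ is chosen so that this event has probability at least $1/2$. Put
$$\Xi=\frac1{\sqrt2\,m}\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},$$
with a zero row and column added if $p$ is odd. The first two properties in (6.12) are clear. Since $\Xi$ and $-\Xi$ have the same law,
$$\mathbb Ee^{\operatorname{tr}(M\Xi)}=\mathbb E\cosh\operatorname{tr}(M\Xi)\le1+2\big(e^{|M|^2/m^2}-1\big)\le e^{2|M|^2/m^2}.$$
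The difference of two elements of $\mathcal M$ has an off-diagonal $m\times m$ block of rank at most $2(k_1+k_2)$. The squared distance from $O$ to the matrices of that rank is at least $m^2-2(k_1+k_2)C_0^2m$, which exceeds $m^2/2$ for large $p$. This proves (6.12).

Take a non-zero smooth function $\phi$ with compact support in $(0,1)$, $|\phi|\le1$ and $\int\phi=0$. Let $N=\lceil n(p/n)^{2/\gamma}\rceil$ if $\alpha\ge1/4$, and $N=1$ otherwise. Put $h=N/n$ and $a=\beta_0h^\alpha$, where $\beta_0$ is small. With independent copies $\Xi_i$ of $\Xi$, define
$$c_t=x+a\sum_{i=0}^{\lfloor1/h\rfloor-1}\phi(t/h-i)\,\Xi_i,\qquad\sigma_t=x^{1/2}\big(x^{-1/2}c_tx^{-1/2}\big)^{1/2},\qquad b_t=0 .$$
The power series of the square root gives $[\sigma]_\alpha\le C\beta_0$. Every realization of $(\Xi_i)$ therefore defines a member of $\mathcal P_n$, and (6.12) gives $\mathcal D\ge\beta_0\rho_n/C$. The process with $a=0$ belongs to $H_0$.

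If $\alpha<1/4$, the perturbation integrates to zero over each sampling interval. The observations then have exactly the null law.

If $\alpha\ge1/4$, then $N\ge p$. Given $\Xi$, the $N$ normalized increments in one block are independent and centred Gaussian, with covariances $x+a\phi_j\Xi$ for numbers $|\phi_j|\le1$. Let $\Xi'$ be an independent copy of $\Xi$, and put $M=x^{-1/2}\Xi x^{-1}\Xi'x^{-1/2}$. Under the null law, the second moment of the mixture likelihood ratio of the block is
$$\mathbb E\prod_{j=1}^N\det(I-a^2\phi_j^2M)^{-1/2}.$$
We have $|M|^2\le C/p$. Also $-\log\det(I-D)\le\operatorname{tr}D+|D|^2$ whenever $\|D\|_{\rm op}\le1/2$. Applying (6.12) to $\Xi'$, we bound the second moment by
$$\exp\big(CNa^4/p+CN^2a^4/p^2\big)\le\exp\big(CN^2a^4/p^2\big).$$
The blocks are independent, so the second moment for the whole sample is at most
$$\exp\big(C\beta_0^4n^2h^{4\alpha+1}/p^2\big)\le\exp(C\beta_0^4).$$
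For small $\beta_0$, the total variation distance between the mixture and the null law is at most $\epsilon$. The theorem follows with $\beta=\beta_0/C$. ∎

**Proof of Theorem 3.** The event $E_n$ of Lemma 3 is common to all diagrams. The remaining exceptional sets have total probability at most $Cn^{Ld}e^{-d\ell^2/2}=o(1)$. Hence, with probability $1-o(1)$, (6.6) and (6.7) hold for all diagrams and all their chains.

The power argument for Theorem 1 is deterministic on this event, and it gives the first assertion. The size argument, applied to $S_0$, gives the second. ∎
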